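\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\Loss}{\mathcal L}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\CKA}{\mathrm{CKA}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{formal}{Theorem~\ref{thm:gauge}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{From Landscapes to Squares:\\ A Direct Proof of the Gauge Theorem for Linear Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lattice Representation Hypothesis (LRH) of Shi et al.\ asserts, among
other things, that the training procedure decides in which sense two
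independently trained models agree. The theorem behind this assertion concerns
a linear autoencoder: gradient flow keeps the centered kernel alignment (CKA)
of two runs below one, while weight decay and tied weights drive it to one.
The existing proof passes through the nuclear norm, a classification of
critical points, and two optimizations over orthonormal frames. We prove the
full theorem without these tools. One identity writes the excess loss as a sum
of squares and gives the global minimizers of all three training procedures.
One inequality bounds $1-\CKA$ from below through a single number fixed at
initialization. The argument covers repeated eigenvalues and makes the
probability bound of the theorem explicit. We also give short complete proofs
of the other two theorems in the main text of that work, where the savings are
smaller.
\end{abstract}

\section{Introduction}

Whether separately trained networks learn the same representation depends on
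how their representations are compared. The Platonic Representation Hypothesis
\citep{huh} predicts a common geometry, and \citet{groger} argue that the
evidence supports only common neighborhoods. The Lattice Representation
Hypothesis (LRH) of \citet{shi} orders such criteria by strength and claims
that the conditions of learning decide which of them two runs meet.

\citet{shi} state three theorems in their main text. We treat their Theorem~2,
the \emph{gauge theorem}, as the main one, since it is the first of the two
proved claims announced in their abstract and has the longest proof. Its most
demanding step is the description of the minimizers under weight decay. Their
proof turns this step into a rank-constrained nuclear-norm problem and takes
the solution from \citet{kunin}, who classify every critical point of the
loss. To compare two runs, it then maximizes centered kernel alignment (CKA)
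over all orientations of the encoders, once for a shared sample and once for
different samples. The conclusions of these two steps, however, concern only
global minimizers and a gap between CKA and one. We therefore ask
\emph{whether both conclusions can be read directly from the loss and from the
formula for CKA}.

They can, and we obtain the following results.
\begin{enumerate}
\item The loss minus its minimum is an explicit sum of squares, with or without
weight decay (Lemma~\ref{lem:squares}). Setting the squares to zero gives the
unregularized, regularized, and tied minimizers together.
\item The ratio of the trace to the Frobenius norm of $E^\top E$, for the
encoder $E$, separates two runs in CKA (Lemma~\ref{lem:ratio}). Under gradient
flow, this ratio depends on the initialization alone.
\item These two calculations lead to all five parts of the gauge theorem
(Theorem~\ref{thm:gauge}, Appendix~\ref{app:gauge}). We assume no result on
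autoencoders, low-rank approximation, or the perturbation of eigenspaces.
\item The crossing law and the theorem on contrastive objectives, Theorems~1
and~3 of \citet{shi}, have short proofs in their full versions
(Appendix~\ref{app:others}). These proofs keep the original strategies and
remove some of their steps.
\end{enumerate}

\section{The Linear Autoencoder and Its Gauge}
\label{sec:setting}

\paragraph{Setting and Notation.}
Let $2\le r<n$ be the latent and input dimensions. A training sample has the
second-moment matrix $\hat\Sigma=N^{-1}\sum_jx_jx_j^\top$, with orthonormal
eigenvectors $u_1,\dots,u_n$ and eigenvalues
$\sigma_1\ge\dots\ge\sigma_n>0$, and we assume $\sigma_r>\sigma_{r+1}$. Put
$U=(u_1,\dots,u_r)$ and $P=UU^\top$. Unmarked norms and inner products are
Euclidean or Frobenius. For an encoder $E\in\R^{r\times n}$, a head
$W\in\R^{n\times r}$, and a weight decay $0\le\lambda<\sigma_r$, the loss is
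\[
 \Loss_\lambda(E,W)=\tr\bigl((I-WE)\hat\Sigma(I-WE)^\top\bigr)
 +\lambda\bigl(\norm E^2+\norm W^2\bigr).
\]
The loss $\Loss_0$ is invariant under the \emph{gauge} transformations
$(E,W)\mapsto(VE,WV^{-1})$. Weights are \emph{tied} if $W=E^\top$. The
\emph{imbalance} is $C=EE^\top-W^\top W$, and $C_0$ denotes its initial value.

Runs are compared on the rows of a fixed probe matrix $\X\in\R^{m\times n}$.
With the centering matrix $H=I-\mathbf 1\mathbf 1^\top/m$, we assume that
$H\X U$ has full column rank. The probe Gram matrix is
$K=\X E^\top E\X^\top$, and for two runs $A$ and $B$,
\[
 \CKA=\cos(HK_AH,HK_BH),\qquad
 \cos(M,M')=\frac{\langle M,M'\rangle}{\norm M\,\norm{M'}}.
\]

\begin{theorem}[Gauge Theorem of \citealp{shi}, Informal]
\label{thm:gauge}
The global minimizers of $\Loss_0$ differ only by a gauge.
\textup{(1)}~If gradient flow reaches one of them, $C_0$ determines the
spectrum of $E^\top E$.
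\textup{(2)}~Two such runs from independent generic initializations have
$\CKA<1$, with a probability bound that does not involve the samples.
\textup{(3)}~Weight decay and tied weights each make $K$ unique.
\textup{(4)}~The column spaces of $K$ and $HKH$ do not depend on the
procedure.
\textup{(5)}~The unique objects of parts~3 and~4 converge as the sample grows.
\end{theorem}

Appendix~\ref{app:gauge} contains the formal version and all proofs. The next
section states the two lemmas that carry the argument.

\section{What Determines the Minimizers and Their Alignment}

\subsection{The Excess Loss Is a Sum of Squares}

The loss is a sum over the directions $u_i$, and the reconstructions $WEu_i$
all lie in one subspace of dimension $r$. We complete a square in each
direction while keeping the projector onto this subspace. Define
\[
 \mu_i=\min\{\lambda,\sigma_i\},\qquad d_i=1-\mu_i/\sigma_i,\qquad
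 v_i=\sigma_id_i^2,\qquad \Loss_*=\sum_{i\le n}\sigma_i-\sum_{i\le r}v_i .
\]
Both $\sigma_i$ and $d_i$ are nonnegative and nonincreasing in $i$, and hence
so is $v_i$. Since $d_r>0$ and $\sigma_r>\sigma_{r+1}$, we have
$v_r>v_{r+1}$. Put $\gamma=(v_r+v_{r+1})/2$.

\begin{lemma}[Sum of Squares]
\label{lem:squares}
For every $(E,W)$ and every orthogonal projector $\Pi$ of rank $r$ with
$\Pi W=W$,
\begin{equation}
\label{eq:squares}
\begin{split}
 \Loss_\lambda(E,W)-\Loss_*=\sum_{i=1}^n\Bigl[\;
 &\sigma_i\norm{(WE-d_i\Pi)u_i}^2+|v_i-\gamma|\,\norm{(\Pi-P)u_i}^2\\
 &+\tfrac{\lambda+\mu_i}2\norm{(E-W^\top)u_i}^2
 +\tfrac{\lambda-\mu_i}2\norm{(E+W^\top)u_i}^2\Bigr].
\end{split}
\end{equation}
\end{lemma}

Such a $\Pi$ always exists, because $W$ has $r$ columns. At a minimizer, the
second square selects the principal subspace, the first fixes the product
$WE$, and the third ties the weights when $\lambda>0$.

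The truncation of $\lambda$ at $\sigma_i$ is what makes a global argument
possible. The choice $\mu_i=\lambda$ corresponds to the splitting
$\norm E^2+\norm W^2=\norm{E-W^\top}^2+2\tr(WE)$, which \citet{kunin} apply at
critical points. It would give $v_i=(\sigma_i-\lambda)^2/\sigma_i$, which is
large for very small $\sigma_i$ and can favor the wrong subspace. With the
truncation, $v_i=0$ in these directions and the unused penalty goes into the
fourth square.

\begin{remark}[Approximate Minimizers]
Let $\Delta=\diag(d_1,\dots,d_r)$. If $\lambda>0$ and
$\Loss_\lambda(E,W)\le\Loss_*+\delta$, then
\[
 \norm{E-W^\top}\le\sqrt{2\delta/\lambda},\qquad
 \norm{WE-U\Delta U^\top}\le\sqrt{\delta/\sigma_n}+\sqrt{2\delta/(v_r-v_{r+1})}.
\]
The first bound comes from the third square. The second comes from the first
two squares and
$(WE-U\Delta U^\top)u_i=(WE-d_i\Pi)u_i+d_i(\Pi-P)u_i$.
\end{remark}

\subsection{One Scalar Separates Two Runs}

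The imbalance fixes the spectrum of $E^\top E$ but not its orientation, and CKA
ignores scale. It is therefore enough to follow one quantity that ignores both
orientation and scale. We take $s(M)=\tr M/\norm M$, whose square is the
participation ratio.

\begin{lemma}[Separation by the Trace]
\label{lem:ratio}
Let $Z$ have $d$ linearly independent columns, and let $\chi$ be the condition
number of $Z^\top Z$. All nonzero symmetric $d\times d$ matrices $M_A,M_B$
satisfy
\[
 1-\cos(ZM_AZ^\top,ZM_BZ^\top)\ge\frac{(s(M_A)-s(M_B))^2}{2d\chi^2}.
\]
\end{lemma}

Part~2 of Theorem~\ref{thm:gauge} thus reduces to the fact that two independent
real random variables without atoms differ almost surely.
Table~\ref{tab:compare} sets the resulting proof beside the original.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{.21\linewidth}p{.46\linewidth}p{.26\linewidth}@{}}
\toprule
Step & Ingredients in \citet{shi} & Ingredients here\\
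\midrule
Plain and tied minimizers & Uniqueness of the best low-rank approximation
& Equation~\eqref{eq:squares}\\
Weight decay & Variational formula for the nuclear norm and its equality case;
the landscape analysis of \citet{kunin} & Equation~\eqref{eq:squares}\\
Bound on CKA & One maximum over pairs of orthogonal matrices and one over pairs
of frames; continuity of the latter & Lemma~\ref{lem:ratio}\\
Generic initialization & Joint density of the ordered eigenvalues
& Zero set of one quadratic\\
Large samples & Continuity of spectral projectors and of projectors at constant
rank & An identity behind Equation~\eqref{eq:squares}; one formula\\
\bottomrule
\end{tabular}
\caption{The two proofs of the gauge theorem. The conservation law in part~1 and
the argument for part~4 are the same in both.}
\label{tab:compare}
\end{table}

\appendix

\section{Related Work}

\paragraph{Minimizers of Linear Autoencoders.}
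The formulas for the minimizers are known. Without regularization they go back
to \citet{eckart}, \citet{bourlard}, and \citet{baldi}, and the projector onto
the range of the head is a classical device in this setting. Under weight
decay, the closest work is that of \citet{kunin}. They show that all critical
points are tied and then parameterize these points, assuming that the
eigenvalues differ from each other and from $\lambda$. \citet{bao} extend this
route to nonuniform penalties, and \citet{li} treat related factorizations
through weighted nuclear norms. Lemma~\ref{lem:squares} starts from the
splitting of the penalty used by \citet{kunin}. By truncating it in each
direction, we bypass the critical points and need only the gap at $r$. We have
not found this identity in earlier work, nor a proof of the whole gauge theorem
other than that of \citet{shi}.

\paragraph{Principal Subspaces.}
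Equation~\eqref{eq:fan} below is the usual proof of the maximum principle of
\citet{fan}, written as an identity. \citet{reiss} decompose the excess risk of
PCA in this way. Its use for the convergence of eigenspaces follows
\citet[Lemma~4.2 and Corollary~4.1]{vu}. We include the short derivations, so
that the proof depends on none of these results.

\paragraph{Imbalance and Similarity across Runs.}
The conservation of $C$ appears in \citet{du} and \citet{arora}, and its decay
under weight decay in \citet{kunin21}. \citet{braun} study when linear networks
computing one function share a Gram matrix. We take from \citet{shi} the
passage from $C_0$ to the limiting spectrum and the idea that this spectrum
obstructs alignment. Participation ratios enter their random-pairing baselines
and the analysis of similarity measures by \citet{harvey}. The distortion step
in Lemma~\ref{lem:ratio} is a weak form of Wielandt's inequality on angles,
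proved with the identity behind the inner-product case of the inequality of
\citet{dunkl}. Our contribution to this step is the reduction to one scalar.

\section{The Gauge Theorem: Full Statement and Proofs}
\label{app:gauge}

This appendix states Theorem~2 of \citet{shi} with the hypotheses and
conclusions of their formal version, proves the two lemmas, and then proves the
theorem. Besides basic linear algebra, the continuity of eigenvalues, and the
law of large numbers, we use two facts about Lebesgue measure. The zero set of
a nonzero polynomial is null, and a smooth map from an open subset of $\R^d$
to $\R^d$ sends null sets to null sets.

\begin{formal}[Formal Version]
In the setting of Section~\ref{sec:setting}, each global minimizer of $\Loss_0$
has the form $E=VU^\top$, $W=UV^{-1}$ with $V$ invertible. Thus
$E^\top E=U\Omega U^\top$ with $\Omega=V^\top V\succ0$.
\begin{enumerate}
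\item The imbalance is constant along gradient flow on $\Loss_0$. If the flow
tends to a global minimizer, then $\spec\Omega=f(\spec C_0)$ for the
$1$-Lipschitz function $f(c)=(c+\sqrt{c^2+4})/2$, and
$\norm{\Omega-I}_{\rm op}\le\norm{C_0}_{\rm op}$.
\item Suppose that two flows tend to global minimizers from independent
initializations, each giving $C_0$ a density on the symmetric matrices. On a
common sample, their limits have $\CKA<1$ almost surely. If $H\X$ has full
column rank, this also holds on two different samples satisfying the
hypotheses, and for common or different samples $\Prob(1-\CKA\le\varepsilon)$
has a bound that depends only on $\X$ and the two laws of $C_0$ and vanishes as
$\varepsilon\to0$.
\item For $0<\lambda<\sigma_r$, all critical points of $\Loss_\lambda$ have
$C=0$, and all global minimizers have
$E^\top E=U\diag(1-\lambda/\sigma_1,\dots,1-\lambda/\sigma_r)U^\top$. All
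minimizers of $\Loss_0$ over tied weights have $E^\top E=P$. In either case $K$
is unique.
\item On one sample, the orthogonal projectors onto the column spaces of $K$
and of $HKH$ are common to all minimizers in parts~1 and~3.
\item Let $H\X$ have full column rank. Draw two independent i.i.d.\ samples of
size $N$ from a centered law with finite covariance $\Sigma\succ0$, whose $r$th
largest eigenvalue exceeds both the next one and $\lambda$. As $N\to\infty$,
both samples satisfy the hypotheses with probability tending to one. Each
projector of part~4 has one limit in probability for both samples. For each
loss of part~3, so has $K$, and the CKA of the two runs tends to one in
probability.
\end{enumerate}
\end{formal}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
The numbers $p_i=\norm{\Pi u_i}^2$ sum to $r$, and $\norm{(\Pi-P)u_i}^2$ equals
$1-p_i$ for $i\le r$ and $p_i$ for $i>r$. Hence, for any $a_1\ge\dots\ge a_n$
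and $c\in[a_{r+1},a_r]$,
\begin{equation}
\label{eq:fan}
 \sum_i|a_i-c|\,\norm{(\Pi-P)u_i}^2
 =\sum_{i\le r}(a_i-c)-\sum_i(a_i-c)p_i
 =\sum_{i\le r}a_i-\sum_ia_ip_i .
\end{equation}
Write $y_i=WEu_i$ and $\rho_i=\lambda(\norm{Eu_i}^2+\norm{W^\top u_i}^2)$, so
that $\Loss_\lambda=\sum_i(\sigma_i\norm{u_i-y_i}^2+\rho_i)$. Since
$\Pi y_i=y_i$, the first term in the bracket of \eqref{eq:squares} is
\[
 \sigma_i\norm{y_i}^2-2(\sigma_i-\mu_i)\langle y_i,u_i\rangle+v_ip_i .
\]
Since $\langle Eu_i,W^\top u_i\rangle=\langle y_i,u_i\rangle$, the last two
terms add up to $\rho_i-2\mu_i\langle y_i,u_i\rangle$. Summed over $i$, these
three terms give $\Loss_\lambda-\sum_i\sigma_i+\sum_iv_ip_i$. By
\eqref{eq:fan}, the second term contributes $\sum_{i\le r}v_i-\sum_iv_ip_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $z_1\ge\dots\ge z_d>0$ be the eigenvalues of $Z^\top Z$. In an orthonormal
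eigenbasis, $\norm{ZMZ^\top}^2=\sum_{j,l}z_jz_lM_{jl}^2$, so
$z_d\norm M\le\norm{ZMZ^\top}\le z_1\norm M$. The claim is invariant under
positive rescaling of $M_A$ and of $M_B$, so assume
$\norm{ZM_AZ^\top}=\norm{ZM_BZ^\top}=1$. Then $\alpha=\norm{M_A}$ and
$\beta=\norm{M_B}$ are at least $1/z_1$. With $F=M_A/\alpha-M_B/\beta$,
\[
 2(1-\cos)=\norm{Z(M_A-M_B)Z^\top}^2\ge z_d^2\norm{M_A-M_B}^2
 =z_d^2\bigl((\alpha-\beta)^2+\alpha\beta\norm F^2\bigr)
 \ge\frac{\norm F^2}{\chi^2}.
\]
Finally, $(s(M_A)-s(M_B))^2=(\tr F)^2\le d\norm F^2$ by the Cauchy--Schwarz
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauge}]
\emph{Global minimizers.} Let $\Delta=\diag(d_1,\dots,d_r)$. All terms of
\eqref{eq:squares} vanish at $E=W^\top=\Delta^{1/2}U^\top$ with $\Pi=P$; for
the fourth term, note that $\mu_i=\lambda$ if $i\le r$ and $Eu_i=0$ if $i>r$.
So $\Loss_*$ is the minimum, both over all weights and over tied weights, and
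all terms vanish at every minimizer of either problem. This gives
\[
 \Pi=P,\qquad WE=U\Delta U^\top,\qquad\text{and}\quad W=E^\top\ \text{ if }\lambda>0 .
\]
With weight decay or tied weights, $E^\top E=WE=U\Delta U^\top$, which gives
both formulas of part~3. For $\lambda=0$ we have $(U^\top W)E=U^\top$. Thus
$V=EU$ is the inverse of $U^\top W$, so $E=VU^\top$ and $W=PW=UV^{-1}$.

\emph{Part~1 and the critical points of part~3.} With
$\Gamma=(I-WE)\hat\Sigma$, the negative gradient of $\Loss_\lambda$ is
$\dot E=2W^\top\Gamma-2\lambda E$, $\dot W=2\Gamma E^\top-2\lambda W$. Hence
$\dot EE^\top-W^\top\dot W=-2\lambda C$, and adding the transpose gives
$\dot C=-4\lambda C$. For $\lambda>0$, a critical point therefore has $C=0$.
For $\lambda=0$, the imbalance is conserved, and at a limiting minimizer the
matrix $Q=EE^\top=VV^\top\succ0$ satisfies
\[
 Q-Q^{-1}=C_0 .
\]
The bijection $q\mapsto q-1/q$ from $(0,\infty)$ to $\R$ has derivative above
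one and inverse $f$. So $Q=f(C_0)$, and $f$ is $1$-Lipschitz with $f(0)=1$.
Since $\Omega=V^{-1}QV$ is symmetric with the spectrum of $Q$, part~1 follows.

\emph{Part~2.} The matrices $E^\top E$, $\Omega$, and $Q$ have the same nonzero
eigenvalues, so $s$ takes the value $s(f(C_0))$ on each. This random variable
has no atoms. Indeed, $s(Q)=c$ implies $(\tr Q)^2-c^2\norm Q^2=0$, and this
polynomial on the symmetric matrices is nonzero because $r\ge2$ and
$Q_{11}Q_{22}$ has coefficient $2$. The event $s(Q)=c$ thus places $C_0$ in the
image of a null set under the smooth map $Q\mapsto Q-Q^{-1}$, and has
probability zero. By independence, the values $s_A$ and $s_B$ of the two runs
differ almost surely.

On a common sample, Lemma~\ref{lem:ratio} with $Z=H\X U$ and $M=\Omega$ now
gives $\CKA<1$ almost surely. If $H\X$ has full column rank, take $Z=H\X$ and
$M=E^\top E$ instead. For any two samples, this gives $\CKA<1$ almost surely
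and
\begin{equation}
\label{eq:bound}
 \Prob(1-\CKA\le\varepsilon)\le
 \Prob\bigl(|s_A-s_B|\le\chi\sqrt{2n\varepsilon}\,\bigr),
\end{equation}
where $\chi$ is the condition number of $\X^\top H\X$. The right side depends
only on $\X$ and the laws of $C_0$, and decreases to $\Prob(s_A=s_B)=0$ as
$\varepsilon\to0$.

\emph{Part~4.} In every case $E^\top E=U\Omega U^\top$ for some
$\Omega\succ0$. For $Z\in\{\X,H\X\}$, the matrix $ZE^\top EZ^\top$ therefore
has the column space of $ZU$.

\emph{Part~5.} It suffices to find deterministic limits for one sample. By the
law of large numbers, $\hat\Sigma\to\Sigma$ in probability, so the strict
inequalities on the eigenvalues hold with probability tending to one. Also
$H\X U$ has full column rank because $H\X$ does. Let $P_\infty$ be the
projector onto the top $r$ eigenvectors of $\Sigma$. Equation~\eqref{eq:fan}
for the eigenvalues and eigenvectors of $\Sigma$ gives
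$\langle\Sigma,P-P_\infty\rangle\le0$. For those of $\hat\Sigma$, with $c$ in
the middle of the gap, it then gives
\[
 \tfrac12(\sigma_r-\sigma_{r+1})\norm{P-P_\infty}^2
 \le\langle\hat\Sigma,P-P_\infty\rangle
 \le\langle\hat\Sigma-\Sigma,P-P_\infty\rangle
 \le\norm{\hat\Sigma-\Sigma}\,\norm{P-P_\infty}.
\]
Hence $P\to P_\infty$ in probability. Both $\X$ and $H\X$ are injective, so the
projectors of part~4,
\[
 ZU(U^\top Z^\top ZU)^{-1}U^\top Z^\top=ZP\,(PZ^\top ZP+I-P)^{-1}PZ^\top,
\]
are continuous functions of $P$ and converge. Under either loss of part~3,
with $\lambda=0$ for tied weights,
$E^\top E=(I-\lambda\hat\Sigma^{-1})P\to(I-\lambda\Sigma^{-1})P_\infty\ne0$.
So $K$ converges, the limit of $HKH$ is nonzero because $H\X$ is injective, and
the CKA of the two runs tends to one in probability.
\end{proof}

\section{The Other Two Theorems: Full Statements and Proofs}
\label{app:others}

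This appendix proves Theorems~1 and~3 of \citet{shi}. The notation of each
subsection is local to it.

\subsection{The Crossing Law Follows from One Count}

Fix an anchor among $m$ inputs and $1\le k\le m-2$, and let $l$ range over the
other inputs. Two models place $l$ at squared distances $a_l$ and $b_l$ from
the anchor. Let $A$ and $B$ be their sets of $k$ nearest inputs under a fixed
tie rule, and let $R=|A\setminus B|$ count the replaced neighbors. For a
threshold $\vartheta$, put $S(\vartheta)=\{l:b_l\le\vartheta\}$,
$X(\vartheta)=|A\setminus S(\vartheta)|$, and
$Y(\vartheta)=|S(\vartheta)\setminus A|$.

\begin{theorem}[Crossing Law of \citealp{shi}, Full Version]
For every $\vartheta$, the count $R$ lies between $X(\vartheta)$ and
$Y(\vartheta)$, and so
$\E R\le\inf_\vartheta\{\E X(\vartheta)+\E Y(\vartheta)\}$. Suppose that
$(a_l)$ is measurable for a $\sigma$-field $\mathcal G$, and that given
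$\mathcal G$ the $b_l$ are independent with continuous laws. Then some
$\mathcal G$-measurable $\vartheta^*$ satisfies
$\E[X(\vartheta^*)\mid\mathcal G]=\E[Y(\vartheta^*)\mid\mathcal G]$. Almost
surely, the common value $\kappa$ is the same for all such thresholds, and
\[
 \bigl|\E[R\mid\mathcal G]-\kappa\bigr|\le\sqrt{\kappa/2},\qquad
 |\E R-\E\kappa|\le\sqrt{\E\kappa/2}.
\]
A deterministic strictly increasing map of all $a_l$, or of all $b_l$,
preserves $\kappa$.
\end{theorem}

The original proof follows $X$ and $Y$ separately. We keep its variance bound
and follow only $|S(\vartheta)|$, so that $\vartheta^*$ becomes a quantile. A
threshold with expected count $k$ also appears in top-$k$ selection
\citep{goldberger}.

\begin{proof}
Put $\xi=|S|-k=Y-X$. One of $S$ and $B$ contains the other, since both are
initial segments of the ranking by $b_l$. Therefore
\begin{equation}
\label{eq:nested}
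 R-X=|A\cap S|-|A\cap B|\quad\text{lies between $0$ and $\xi$,}
\end{equation}
which is the first claim.

Now condition on $\mathcal G$, let $F_l$ be the distribution function of $b_l$,
and put $F=\sum_lF_l$. The equation for $\vartheta^*$ reads
$F(\vartheta^*)=k$. As $F$ rises continuously from $0$ to $m-1>k$, it has a
least solution, which is measurable because it is at most $t$ exactly when
$F(t)\ge k$. Each $F_l$ is constant between two solutions, so
$p_l=F_l(\vartheta^*)$ and $\kappa=\sum_{l\in A}(1-p_l)=\sum_{l\notin A}p_l$ do
not depend on the solution. At $\vartheta^*$, the variable $\xi$ has mean zero
and variance $\sum_lp_l(1-p_l)\le2\kappa$. Its positive and negative parts thus
have the same mean, at most $\frac12\sqrt{2\kappa}$. Taking expectations in
\eqref{eq:nested} gives the conditional bound, and Jensen's inequality gives
the other. Finally, a strictly increasing $\phi$ applied to the $a_l$ preserves
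$A$. Applied to the $b_l$, it preserves independence and the absence of atoms,
and the threshold $\phi(\vartheta^*)$ gives the same set $S$.
\end{proof}

\subsection{The Spectral Learner Is a Ratio of Frequencies}

Let $w$ be a positive probability vector on a finite set $\mathcal X$, let
$t>0$, and let $K_\star\succ0$ have unit diagonal. In the balanced finite Gibbs
model, an anchor and its positive partner have the law
$p(x,x')=w(x)w(x')e^{K_\star(x,x')/t}/c$, whose marginals are $w$. Each of the
independent examples consists of such a pair $(x,x_0)$ and $J\ge1$ independent
negatives $x_1,\dots,x_J\sim w$.

Learner A returns a minimizer $\hat K_A$ of the average InfoNCE loss
$-\log\pi_K(0)$ over positive semidefinite $K$ with unit diagonal, where
$\pi_K(j)\propto e^{K(x,x_j)/t}$ for $0\le j\le J$. Learner B minimizes the
empirical spectral risk $\sum_{x,x'}(\hat qK^2-2\hat pK)(x,x')$ over Gram
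matrices of features of dimension at least $|\mathcal X|$, and $\hat K_B$ is
the result normalized to unit diagonal. Here $\hat p$ and $\hat q$ are the
symmetrized empirical laws of the positive and of the independent pairs, and
products, quotients, and functions of matrices are entrywise. On a probe set of
at least three points, write $D(K)_{xx'}=K_{xx}+K_{x'x'}-2K_{xx'}$, and
abbreviate $D(\hat K_A)$, $D(\hat K_B)$, $D(K_\star)$ to $D_A$, $D_B$,
$D_\star$. CKA is computed on the probes, and the entries of $D_\star$ above
the diagonal are assumed distinct.

\begin{theorem}[Link Theorem of \citealp{shi}, Formal Version]
As both samples grow, the following hold, with limits in probability.
\begin{enumerate}
\item $\hat K_A\to K_\star$ and $\hat K_B\to K_t=e^{(K_\star-1)/t}$, so
$D_B\to g_t(D_\star)$ for $g_t(y)=2(1-e^{-y/(2t)})$.
\item With probability tending to one, the learners agree on every function of
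the order of all probe distances.
\item For a continuous, positive, positively homogeneous $\psi$, the
discrepancy $\norm{D_A/\psi(D_A)-D_B/\psi(D_B)}_{\max}$ tends to its value
$\varepsilon_\psi$ at $(D_\star,g_t(D_\star))$, and $\varepsilon_\psi>0$. Each
smaller tolerance is thus met with probability tending to zero. Moreover,
$\CKA(\hat K_A,\hat K_B)\to\CKA(K_\star,K_t)<1$.
\item The infimum of $\norm{g(D_A)-D_B}_{\max}$ over nondecreasing $g$ tends to
zero. For two learners with one objective, so does every continuous discrepancy
of their distance matrices that vanishes on equal matrices.
\end{enumerate}
\end{theorem}

The original proof appeals to the consistency of convex risk minimization. For
learner B we instead complete the square, as \citet{haochen} do for the
population risk, and solve the empirical problem exactly. For learner A we use
the likelihood reading of InfoNCE \citep{oord} and the standard compactness
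argument. Parts~2 to~4 follow \citet{shi}.

\begin{proof}
\emph{Part~1.} By the law of large numbers, $\hat q\to ww^\top$ and
$\hat p/\hat q\to e^{K_\star/t}/c$. Entrywise products of positive semidefinite
matrices are positive semidefinite (Schur's theorem), so the exponential series
gives $e^{K_\star/t}\succeq K_\star/t\succ0$. With probability tending to one,
$\hat q$ thus has positive entries and $\hat p/\hat q$ is an admissible Gram
matrix. The spectral risk is then $\sum\hat q\,(K-\hat p/\hat q)^2$ plus a
constant, with the unique minimizer $\hat p/\hat q$. Normalization gives
$\hat K_B\to K_t$.

For learner A, shuffle the $J+1$ candidates uniformly. By Bayes' rule, the
position of the positive partner, given the anchor and the shuffled list, has
the law $\pi_{K_\star}$. The population risk $L$ therefore satisfies
$L(K)-L(K_\star)=\E\,\mathrm{KL}(\pi_{K_\star}\Vert\pi_K)\ge0$. In the case of
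equality, the two laws agree for the anchor $x$ and the list
$(x,x',\dots,x')$, and the ratio of the first two weights gives
$K(x,x')-1=K_\star(x,x')-1$. So $K_\star$ is the only minimizer of the
continuous function $L$ on the compact feasible set. An example takes finitely
many values, each with a bounded loss, so the empirical risk $\hat L$ converges
uniformly. Hence $L(\hat K_A)-L(K_\star)\le2\sup|\hat L-L|\to0$ and
$\hat K_A\to K_\star$.

\emph{Parts~2 and~4.} The entries of $D_\star$ above the diagonal are positive
and distinct, and $g_t$ is strictly increasing with $g_t(0)=0$. With
probability tending to one, those of $D_A$ and $D_B$ are therefore positive and
in the same strict order. On this event all functions of the order agree, and
linear interpolation gives a nondecreasing $g$ with $g(D_A)=D_B$. Learners with
one objective have one limit, which gives the last claim by continuity.

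\emph{Part~3.} Strict concavity makes $g_t(y)/y$ strictly decreasing, so
$g_t(D_\star)$ is not a multiple of $D_\star$, and $\varepsilon_\psi>0$. Since
$D$ is linear and $D(HKH)=D(K)$, the centered probe matrices of $K_\star$ and
$K_t$ are nonzero and not proportional. Their cosine is thus below one, and
both limits follow from part~1 by continuity.
\end{proof}

\section{Limitations and Open Problems}

\paragraph{Scope of the Simplification.}
The three theorems are those of \citet{shi}, and our claim concerns their
proofs. The change of method is in the gauge theorem, while
Appendix~\ref{app:others} shortens arguments that were already elementary. As
in the original statement, the convergence of gradient flow to a global
minimizer is a hypothesis of parts~1 and~2.

\paragraph{Sharpness of the Probability Bound.}
Equation~\eqref{eq:bound} has every property required by the theorem and is
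explicit. Because it keeps one function of the spectrum, it can be larger than
the implicit bound in the original proof, which keeps the whole spectrum. We do
not determine the exact order of $\Prob(1-\CKA\le\varepsilon)$ as
$\varepsilon\to0$.

\end{document}
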